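# Error bound exponents of unregularized merit functions for polynomial symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that the Kanzow–Kleinmichel merit functions associated with a symmetric cone have globally Lipschitz gradients. After adding a regularizing term, they obtained a global error bound for solvable complementarity problems whose two mappings $G,F$ have the joint uniform Cartesian P-property. In this paper, we study how much of this bound survives without regularization when $G,F$ have that property and are polynomial of degree at most $d$. We show that a solution always exists and that the error is at most a constant multiple of $f^{1/2}+f^{\alpha/2}$, where $f$ is the merit value. For a fixed cone of dimension $n$ with $m$ simple factors, the worst-case exponent $\alpha$ is $O(d^{n-1})$ and $\Omega(d^{\min\{m,n-1\}})$. Its order is therefore exactly $d^{n-1}$ for the nonnegative orthant. The lower bound applies to every merit function associated with the cone that has a globally Lipschitz gradient, and it can be exponential in $d$ when the cone varies. For jointly strongly monotone polynomial mappings, in contrast, $\alpha$ can be taken to be half the degree of $\langle G,F\rangle$ in any dimension. This value is best possible on every symmetric cone of dimension at least two.

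## 1. Introduction

Let $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of dimension $n$ with the trace inner product, and let $\mathcal K$ be its cone of squares. Write $\mathbb V=\mathbb V_1\times\cdots\times\mathbb V_m$ and $\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^m$ for the decomposition into simple factors. For $G,F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$G(\zeta)\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle G(\zeta),F(\zeta)\rangle=0. \tag{1}$$

Pan and Chen [14] carried the functions of Kanzow and Kleinmichel [10] over to this setting. For $\tau\in(0,4)$, these are

$$\phi_\tau(x,y):=\big(x^2+y^2+(\tau-2)\,x\circ y\big)^{1/2}-(x+y),\qquad \psi_\tau:=\tfrac12\|\phi_\tau\|^2 .$$

The solutions of (1) are the zeros of $f_\tau(\zeta):=\psi_\tau(G(\zeta),F(\zeta))$.

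Two results of [14] motivate our work. The first is that $\nabla\psi_\tau$ is globally Lipschitz [14, Proposition 4.3]. The second concerns the *joint uniform Cartesian P-property*: for some $\rho>0$,

$$\max_{1\le i\le m}\langle G_i(\zeta)-G_i(\xi),\,F_i(\zeta)-F_i(\xi)\rangle\ \ge\ \rho\|\zeta-\xi\|^2\qquad\forall\,\zeta,\xi\in\mathbb V. \tag{2}$$

Suppose that (2) holds and that a solution $\zeta^*$ exists. Adding to $f_\tau$ a term which dominates $\|(G\circ F)_+\|$ gives a function $\hat f_\tau$ with $\|\zeta-\zeta^*\|^2\le C(\hat f_\tau+\hat f_\tau^{1/2})$ [14, Proposition 5.1]. No Lipschitz condition on $G$ or $F$ is needed. However, the added term destroys the first property.

It is natural to ask whether the regularizing term and the solvability assumption can be removed. For analytic mappings neither can (Example 3.1). We therefore take polynomial mappings and look for a bound

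$$\|\zeta-\zeta^*\|\le C\big(f_\tau(\zeta)^{1/2}+f_\tau(\zeta)^{\alpha/2}\big)\qquad\forall\,\zeta\in\mathbb V. \tag{3}$$

Let $\alpha(G,F)$ be the infimum of the $\alpha\ge1$ for which (3) holds with some $C$. Let $\alpha(\mathcal K,d)$ be its supremum over all polynomial pairs of degree at most $d$ satisfying (2). The exponent describes the behavior far from the solution, where the bound for $\hat f_\tau$ corresponds to $\alpha=1$.

Under global Lipschitz conditions, bounds with $\alpha=1$ are classical [9,10]. Polynomial problems over $\mathbb R^n_+$ have been studied in [6,13,15], among others, and the closest work is that of Pham and Nguyen [15]. They derive Hölderian error bounds for polynomial pairs from a general estimate whose exponent is exponential in $n$. They also show that the joint P-property gives uniqueness. Their existence theorems need further hypotheses, such as a condition on the leading forms or the boundedness of an auxiliary set. We know of no earlier lower bound for $\alpha(\mathcal K,d)$.

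In Section 3, we prove that a polynomial pair satisfying (2) always has a solution and satisfies (3). In Section 4, we construct pairs for which the exponent is large. Together, these sections give

$$\Big(\frac d{5m}\Big)^{\min\{m,\,n-1\}}\ \le\ \alpha(\mathcal K,d)\ \le\ 2\,(6md)^{n-1}\qquad\text{for } d\ge 9m. \tag{4}$$

For $\mathcal K=\mathbb R^n_+$ with $n$ fixed, the two sides have the same order in $d$. The lower bound remains valid if $\psi_\tau$ is replaced by any merit function with a globally Lipschitz gradient.

Condition (2) extends strong monotonicity in two ways: it allows a general $G$, and it takes a maximum over the factors. In Section 5, we show that the large exponents need both extensions at once, since with either one alone the exponent is at most $d$. For jointly strongly monotone polynomial pairs, we obtain the sharp bound $\frac12\deg\langle G,F\rangle$.

In what follows, $x_+$ is the metric projection of $x$ onto $\mathcal K$, and $|x|:=(x^2)^{1/2}=2x_+-x$. When two points $\zeta,\xi$ are under discussion, $\Delta H$ stands for $H(\zeta)-H(\xi)$. The letters $c$ and $C$ denote positive constants which may change from line to line.

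## 2. Preliminaries

We refer to [4] for Euclidean Jordan algebras. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Each $(x_i,y_i)$ is then complementary as well. Define

$$\phi_{\rm NR}(x,y):=x-(x-y)_+,\qquad \Phi(\zeta):=\phi_{\rm NR}(G(\zeta),F(\zeta)),\qquad r(\zeta):=\|\Phi(\zeta)\|.$$

The following lemma allows us to work with $r$ in place of $f_\tau$. For $\tau=2$, the equivalence of $\|\phi_\tau\|$ and $\|\phi_{\rm NR}\|$ is due to Bi, Pan and Chen [1].

**Lemma 2.1.** *Let $x,y\in\mathbb V$ and $u=\phi_{\rm NR}(x,y)$.*

(a) *The pair $(x-u,y-u)$ is complementary, and $2u=x+y-|x-y|$.*

(b) *If $y\in\mathcal K$, then $\|u\|\le\|x\|$.*

(c) $\|\phi_\tau(x,y)\|\ge(2-\sqrt\tau)\|u\|$.

(d) *If $\Psi:\mathbb V\times\mathbb V\to\mathbb R_+$ vanishes on complementary pairs and $\nabla\Psi$ is Lipschitz with constant $\ell$, then $\Psi(x,y)\le \ell\|u\|^2$.*

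**Proof.** We have $x-u=(x-y)_+$ and $y-u=(y-x)_+$, which gives (a). If $y\in\mathcal K$, then $u=y_+-(y-x)_+$, and (b) follows because the projection is nonexpansive.

For (c), put $\phi=\phi_\tau(x,y)$, $z=x+y+\phi\in\mathcal K$, $\lambda=\tau/4$, $\mu=\lambda/(1-\lambda)$ and $\kappa=\sqrt\lambda/(1-\lambda)$. The identity $z^2=\lambda(z-\phi)^2+(1-\lambda)(x-y)^2$ can be rewritten as

$$(z+\mu\phi)^2=(x-y)^2+\kappa^2\phi^2 .$$

Let $a=|z+\mu\phi|$ and $b=|x-y|$. Since $a\in\mathcal K$ and $a^2-b^2\in\mathcal K$, we have $a-b\in\mathcal K$ [7, Proposition 8]. Hence

$$\|a-b\|^2\le\langle a-b,a+b\rangle=\kappa^2\|\phi\|^2.$$

The mapping $|\cdot|$ is nonexpansive and fixes $z$, so $\|a-z\|\le\mu\|\phi\|$. Therefore

$$2\|u\|=\|z-\phi-b\|\le(1+\mu+\kappa)\|\phi\|=\frac{\|\phi\|}{1-\sqrt\lambda}.$$

For (d), both $\Psi$ and $\nabla\Psi$ vanish at $(x-u,y-u)$. Thus $\Psi(x,y)\le\frac \ell2\|(u,u)\|^2$. □

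By (c), (d) and [14, Proposition 4.3], the functions $f_\tau^{1/2}$ and $r$ agree up to constant factors. We may thus replace the right side of (3) by $C(r+r^\alpha)$, and $\alpha(G,F)$ does not depend on $\tau$.

Two complementary pairs $(x,y)$ and $(x',y')$ satisfy $\langle x_i-x_i',y_i-y_i'\rangle\le0$. So part (a) gives, for all $\zeta,\xi\in\mathbb V$,

$$\langle\Delta G_i-\Delta\Phi_i,\ \Delta F_i-\Delta\Phi_i\rangle\le0,\qquad i=1,\dots,m. \tag{5}$$

We also need some facts from algebraic geometry. By a *Laurent arc* we mean a mapping given, for small $s\ne0$, by a convergent Laurent series with real coefficients and finitely many negative powers.

**Theorem 2.1.** (See [2].) *Every injective polynomial mapping $\mathbb R^n\to\mathbb R^n$ is surjective.*

**Theorem 2.2.** (See [3,16].)

(a) *Sets and mappings defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.*

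(b) *If $\chi$ is a semialgebraic mapping on $(0,\epsilon)$, there are an integer $N\ge1$ and a Laurent arc $\hat\chi$ with $\chi(s^N)=\hat\chi(s)$ for small $s>0$. In particular, a nonnegative semialgebraic function of $t$ either vanishes for large $t$ or is asymptotic to $ct^\theta$ as $t\to\infty$, with $c>0$ and $\theta\in\mathbb Q$.*

**Theorem 2.3.** (Bézout's inequality; see [5, Section 12.3].) *The common zero set in $\mathbb C^l$ of $l$ polynomials of degree at most $q$, where $q\ge1$, has at most $q^l$ irreducible components.*

## 3. Solvability and a global error bound

In this section, we put $S:=G+F$, $D:=G-F$ and

$$\omega(\zeta):=\Big(\sum_{i=1}^m\big(\|S_i(\zeta)\|-\|D_i(\zeta)\|\big)^2\Big)^{1/2}.$$

Since $2\Phi_i=S_i-|D_i|$ and $|D_i|$ has the same norm as $D_i$, we have $\omega\le2r$.

Theorem 2.1 was applied to one of the two mappings in [15, Proposition 4.9], under an additional boundedness assumption. We apply it to a compact family of combinations of $G$ and $F$. Uniformity is not needed for this step.

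**Proposition 3.1.** *Let $G$ and $F$ be polynomial, and suppose that $\max_i\langle\Delta G_i,\Delta F_i\rangle>0$ whenever $\zeta\ne\xi$. Then $\omega(\zeta)\to\infty$ as $\|\zeta\|\to\infty$, the level sets of $f_\tau$ are bounded, and the SCCP has exactly one solution.*

**Proof.** Let $\mathcal O$ be the compact manifold of block diagonal operators $\mathcal Q=(\mathcal Q_1,\dots,\mathcal Q_m)$ with each $\mathcal Q_i$ orthogonal on $\mathbb V_i$. If $\Delta S=\mathcal Q\Delta D$, then

$$4\langle\Delta G_i,\Delta F_i\rangle=\|\Delta S_i\|^2-\|\Delta D_i\|^2=0$$

for all $i$, so $\zeta=\xi$. Thus $S-\mathcal QD$ is injective, and by Theorem 2.1 it is bijective. Consequently,

$$(\mathcal Q,\zeta)\mapsto\big(\mathcal Q,\ S(\zeta)-\mathcal QD(\zeta)\big)$$

is a continuous bijection of the manifold $\mathcal O\times\mathbb V$ onto itself. By invariance of domain it is a homeomorphism. Hence the set of $(\mathcal Q,\zeta)$ with $\|S(\zeta)-\mathcal QD(\zeta)\|\le\gamma$ is compact for every $\gamma$. Since

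$$\omega(\zeta)=\min_{\mathcal Q\in\mathcal O}\|S(\zeta)-\mathcal QD(\zeta)\|,$$

the functions $\omega$, $r$ and $f_\tau$ tend to infinity with $\|\zeta\|$.

It follows that $\Phi$ has closed range. By (5), $\Phi$ is injective, so its range is also open. Therefore $\Phi$ is a bijection of $\mathbb V$ and has exactly one zero. □

**Example 3.1.** On $\mathcal K=\mathbb R_+$, let $G(\zeta)=\beta-\exp(-\zeta)$ and $F(\zeta)=\exp\zeta$. Then

$$\Delta G\,\Delta F=2\cosh(\zeta-\xi)-2\ge(\zeta-\xi)^2,$$

so (2) holds. For $\beta=0$ there is no solution. For $\beta=1$ the solution is $0$, but $r<1$ on $[0,\infty)$, and (3) fails for every $\alpha$.

Now let $G,F$ be polynomial and satisfy (2), and let $\zeta^*$ be the solution. Taking $\xi=\zeta^*$ in (5) gives

$$\langle\Delta G_i,\Delta F_i\rangle\le\langle\Phi_i(\zeta),\,\Delta S_i\rangle,\qquad i=1,\dots,m. \tag{6}$$

Hence $\rho\|\zeta-\zeta^*\|^2\le r(\zeta)\|\Delta S\|$, and so $\|\zeta-\zeta^*\|\le Cr(\zeta)$ on each bounded set. To prove (3), it therefore suffices to show that

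$$\|\zeta\|\le C\,r(\zeta)^\alpha\qquad\text{for all sufficiently large }\|\zeta\|. \tag{7}$$

We do this by counting critical values, in the spirit of Gwoździewicz [8] and Kollár [11].

**Proposition 3.2.** *If $G$ and $F$ are polynomial of degree at most $d$ and satisfy (2), then (3) holds with $\alpha=2(6md)^{n-1}$.*

**Proof.** Consider the rational function

$$h:=\sum_{i=1}^m\frac{(\|S_i\|^2-\|D_i\|^2)^2}{1+\|S_i\|^2+\|D_i\|^2}=\frac{h_1}{h_2},$$

where $h_2$ is the product of the denominators. Then $\deg h_2\le2md$ and $\deg h_1\le4md$. For $a,b\ge0$, the quotient $(a^2-b^2)^2/(1+a^2+b^2)$ is at most $2(a-b)^2$. It is at least $(a-b)^2/2$ when $|a-b|\ge1$. Hence

$$\tfrac12(\omega^2-m)\le h\le2\omega^2\le8r^2, \tag{8}$$

and $h$ is coercive by Proposition 3.1.

Take orthonormal coordinates $t_1,\dots,t_n$ on $\mathbb V$, and fix an index $j$ and a sign. Let $\mu(t)$ be the minimum of $h$ on the hyperplane $t_j=\pm t$. By Theorem 2.2, there are $N\ge1$ and a Laurent arc $\zeta(s)$ with $j$th coordinate $\pm s^{-N}$ which attains $\mu(s^{-N})$ for small $s>0$. Since $\mu(t)\to\infty$,

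$$h(\zeta(s))=c\,s^{-p}(1+O(s))\qquad\text{for some integer }p\ge1. \tag{9}$$

For small $s>0$, the point $\zeta(s)$ satisfies

$$h_2\,\partial_lh_1-h_1\,\partial_lh_2=0,\qquad l\ne j. \tag{10}$$

These are identities between Laurent series. So (9) and (10) hold for all small complex $s\neq0$, and for such $s$ we also have $h_2(\zeta(s))\ne0$.

Fix a sufficiently small $s>0$. The points $\zeta(\varepsilon s)$ with $\varepsilon^N=1$ lie in one complex hyperplane and solve (10). By (9), $h$ takes at least $N/\gcd(N,p)\ge N/p$ distinct values at these points.

On the other hand, let $Y$ be an irreducible component of the solution set of (10) in this hyperplane. The smooth points of $Y\setminus\{h_2=0\}$ form a connected dense subset of it, on which the differential of $h$ vanishes. Thus $h$ is constant on $Y\setminus\{h_2=0\}$. Theorem 2.3 now gives

$$N/p\le B:=(6md)^{n-1}.$$

Consequently $\mu(t)\ge ct^{1/B}$ for large $t$. Using all indices and both signs, we get $h(\zeta)\ge c\|\zeta\|^{1/B}$ for large $\|\zeta\|$. By (8), this is (7) with $\alpha=2B$. □

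## 4. Lower bounds for the exponent

In this section, we construct pairs satisfying (2) whose residual grows very slowly. For $G$ we take a chain of powers, the usual source of large Łojasiewicz exponents (see [11]). The difficulty is to find a partner $F$ which makes (2) hold on the whole space. The chain has an inverse of degree exponential in its length, while the degree of $F$ is to be only linear in that length.

Fix an odd integer $k\ge3$, and put

$$\nu:=\min\{m,n-1\},\qquad N:=\frac{m(k-1)}2,\qquad L:=3N,\qquad B:=4\cdot3^mL .$$

Choose unit vectors $e_j\in\mathcal K^j$ for $j\le m$. Complete them to an orthonormal basis $e_1,\dots,e_n$ of $\mathbb V$ in which each vector belongs to one of the factors. Write $\zeta=\sum_jt_je_j$ and $\eta=(t_1,\dots,t_m)$. Define $G=\sum_jx_je_j$ by

$$x_j:=\begin{cases}t_j-t_{j-1}^k&\text{if }2\le j\le\nu+1,\\ t_j&\text{otherwise.}\end{cases} \tag{11}$$

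Next let $W:=(1+\|\eta\|^2)^N$ and, for $j\le m$,

$$s_j:=t_j+\cdots+t_m,\qquad w_j:=1+\|\eta\|^2+B^2s_j^2,\qquad p_j:=s_jw_j^L .$$

With a constant $A>0$ to be chosen later, define $F=\sum_jy_je_j$ by

$$y_j:=\begin{cases}A\,p_j&\text{if }j\le m,\\ Wx_j+x_j^3&\text{if }j>m.\end{cases} \tag{12}$$

Both mappings have degree at most $3mk$.

For two points $\zeta,\xi\in\mathbb V$, we use the notation

$$\delta:=\Delta\eta,\qquad R:=1+\max\{\|\eta(\zeta)\|,\|\eta(\xi)\|\},\qquad X:=R^{4N+k-1}\|\delta\|^2 .$$

In the next three lemmas, all constants depend only on $k$, $m$ and $n$. The first lemma says that the increment of $p_j$ is nearly a large positive multiple of the increment of $s_j$.

**Lemma 4.1.** *For each $j\le m$, there is a number $M_j$ with $cR^{2L}\le M_j\le CR^{2L}$ such that*

$$|\Delta p_j-M_j\Delta s_j|\le\frac{M_j\|\delta\|}{4\cdot3^m}.$$

**Proof.** Differentiation with respect to $\eta$ gives

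$$\nabla p_j=\big(w_j^L+2LB^2s_j^2w_j^{L-1}\big)\nabla s_j+2Ls_jw_j^{L-1}\eta .$$

The coefficient of the constant vector $\nabla s_j$ lies between $w_j^L$ and $(2L+1)w_j^L$. Since $2B|s_j|\|\eta\|\le w_j$, the last term has norm at most $(L/B)w_j^L$. Let $M_j$ be the mean of that coefficient over the segment from $\eta(\xi)$ to $\eta(\zeta)$. Integration along the segment gives the displayed inequality.

On the whole segment, $w_j\le(1+mB^2)R^2$. On the quarter of it next to the endpoint of larger norm, $\|\eta\|\ge(R-1)/2$, and hence $w_j\ge R^2/5$. These two estimates give the bounds on $M_j$. □

**Lemma 4.2.** *Let $\pi_j:=\Delta x_j\,\Delta p_j$ for $j\le m$. There are $c_1,C_1>0$ such that*

$$\max_{j\le m}\pi_j\ge c_1X\qquad\text{and}\qquad\max_{j\le m}|\pi_j|\le C_1R^{2N}X .$$

**Proof.** We may assume $\delta\ne0$. Put $\delta_0=0$. Since $k$ is odd, the mean value theorem gives, for $j\le m$,

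$$\Delta x_j=\delta_j-\gamma_j\delta_{j-1},\qquad \gamma_1=0,\qquad 0\le\gamma_j\le kR^{k-1}.$$

By Lemma 4.1, $|\pi_j|\le CR^{2L+k-1}\|\delta\|^2=CR^{2N}X$. This is the second inequality.

For the first, choose $l\in\{1,\dots,m\}$ maximizing $3^l|\delta_l|$. Exchanging $\zeta$ and $\xi$ if necessary, assume $\delta_l>0$. Then $|\delta_i|\le3^{l-i}\delta_l$ for all $i$, so

$$\sum_{i>l}|\delta_i|\le\tfrac12\delta_l,\qquad\|\delta\|\le3^m\delta_l. \tag{13}$$

Start with $j=l$, and decrease $j$ by one as long as $\gamma_j\delta_{j-1}>\delta_j/2$. Each such step gives $\delta_{j-1}>\delta_j/(2kR^{k-1})>0$. Because $\gamma_1=0$, the process stops at some $j\ge1$. For this $j$, the numbers $\delta_j,\dots,\delta_l$ are positive and

$$\Delta x_j\ge\tfrac12\delta_j\ge\tfrac12\,(2kR^{k-1})^{-(m-1)}\,\delta_l .$$

By (13), $\Delta s_j\ge\delta_l/2$. Lemma 4.1 and (13) then give $\Delta p_j\ge M_j\delta_l/4$. Multiplying, we obtain

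$$\pi_j\ge c\,R^{2L-(m-1)(k-1)}\|\delta\|^2=cX. \qquad\square$$

The remaining coordinates need care, because a positive contribution from one of them may be cancelled by a negative $\pi_i$ in the same factor. This is the reason for the weight $W$.

**Lemma 4.3.** *Let $Y_i$ be the sum of $(\Delta x_j)^2$ over those $j>m$ for which $e_j\in\mathbb V_i$. There are $c_2,C_2>0$, independent of $A$, such that*

$$\langle\Delta G_i,\Delta F_i\rangle\ge A\pi_i+c_2R^{2N}Y_i-C_2X,\qquad i=1,\dots,m.$$

**Proof.** Fix $j>m$. Let $\bar x$ and $\overline W$ be the averages of the values of $x_j$ and $W$ at $\zeta$ and $\xi$. Then

$$\Delta(Wx_j)=\overline W\Delta x_j+\bar x\,\Delta W,\qquad\Delta(x_j^3)=\big(3\bar x^2+\tfrac14(\Delta x_j)^2\big)\Delta x_j .$$

Hence

$$\Delta x_j\,\Delta y_j\ge\overline W(\Delta x_j)^2+(\bar x\Delta x_j)\Delta W+3(\bar x\Delta x_j)^2\ge\overline W(\Delta x_j)^2-\tfrac1{12}(\Delta W)^2 .$$

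Moreover, $\overline W\ge2^{-N-1}R^{2N}$ and $(\Delta W)^2\le4N^2R^{4N-2}\|\delta\|^2\le4N^2X$. Summing over the basis vectors of $\mathbb V_i$ proves the lemma. □

We can now prove the main result of the paper.

**Proposition 4.1.** *Let $\mathcal K$ be any symmetric cone, let $k\ge3$ be odd, and let $\nu=\min\{m,n-1\}$. There are polynomial mappings $G,F$ of degree at most $3mk$ with the following properties:*

(a) *they satisfy (2), and the solution of the SCCP is $\zeta^*=0$;*

(b) *for every $t\ge1$, there is a point $\zeta_t$ with $r(\zeta_t)\le t$ and $\|\zeta_t\|\ge t^{k^\nu}$.*

*In particular, $\alpha(G,F)\ge k^\nu$.*

**Proof.** (a) Take (11) and (12) with $A=(1+C_2)/c_1$, and let $\Theta:=\max_i\langle\Delta G_i,\Delta F_i\rangle$. Applying Lemma 4.3 to an index $i$ with $\pi_i\ge c_1X$ gives $\Theta\ge X$. For an arbitrary $i$, Lemmas 4.2 and 4.3 then give

$$c_2R^{2N}Y_i\le\Theta+AC_1R^{2N}X+C_2X\le(1+AC_1+C_2)R^{2N}\Theta .$$

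Thus $Y_i\le C\Theta$ for every $i$.

If $n>m$, then $t_{m+1}=x_{m+1}+t_m^k$, and $t_j=x_j$ for $j>m+1$. In all cases, therefore,

$$\|\zeta-\xi\|^2\le(1+2k^2R^{2k-2})\|\delta\|^2+2\sum_{i=1}^mY_i\le CX+2\sum_{i=1}^mY_i\le C\Theta,$$

where we used $4N\ge k-1$. This is (2). Since $G(0)=F(0)=0$, the solution is $0$.

(b) Let $\zeta_t$ have the coordinates $t_j=t^{k^{j-1}}$ for $j\le\nu+1$ and $t_j=0$ otherwise. Then $G(\zeta_t)=te_1$. Also $y_j>0$ for $j\le m$ and $y_j=0$ for $j>m$, so $F(\zeta_t)\in\mathcal K$. Lemma 2.1(b) gives $r(\zeta_t)\le t$, while $\|\zeta_t\|\ge t_{\nu+1}=t^{k^\nu}$. □

**Corollary 4.1.**

(a) *The bounds (4) hold. In particular, $\alpha(\mathbb R^n_+,d)$ has exact order $d^{n-1}$ for fixed $n$ as $d\to\infty$.*

(b) *For every $n$, $\alpha(\mathbb R^n_+,9n)\ge3^{n-1}$.*

(c) *Let $\Psi:\mathbb V\times\mathbb V\to\mathbb R_+$ vanish on complementary pairs and have a globally Lipschitz gradient. For the pair in Proposition 4.1, the bound (3) with $\Psi(G,F)$ in place of $f_\tau$ fails whenever $1\le\alpha<k^\nu$.*

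**Proof.** For $d\ge9m$, let $k$ be the largest odd integer with $3mk\le d$. Then $k\ge3$ and $k\ge\frac35(k+2)>d/(5m)$. So (a) follows from Propositions 3.2 and 4.1. Part (b) is the case $k=3$, $m=n$. Part (c) follows from Lemma 2.1(d) and Proposition 4.1(b). □

By (b), no bound for the exponent which is independent of the cone can be polynomial in $d$. By (c), the loss comes from the Lipschitz property itself and cannot be repaired by another choice of merit function with that property. By (4), the exponent grows at least quadratically in $d$ already on a product of two second-order cones of dimension at least three.

## 5. Exponents independent of the dimension

In this section, we show that the large exponents disappear if $G$ is the identity or if the pair is jointly strongly monotone. The first case is elementary, and we include it for comparison.

**Proposition 5.1.** *If $G$ is the identity, $F$ is polynomial of degree at most $d$, and (2) holds, then (3) holds with $\alpha=d$.*

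**Proof.** Let $u=\Phi(\zeta)$ and $\xi=\zeta^*+u$. Applying (5) to the points $\zeta$ and $\zeta^*$ gives $\langle\zeta_i-\xi_i,\,F_i(\zeta)-u_i-F_i(\zeta^*)\rangle\le0$ for all $i$. So by (2), for some $i$,

$$\rho\|\zeta-\xi\|^2\le\langle\zeta_i-\xi_i,\ u_i+F_i(\zeta^*)-F_i(\xi)\rangle .$$

It follows that

$$\|\zeta-\zeta^*\|\le\|u\|+\rho^{-1}\|u+F(\zeta^*)-F(\zeta^*+u)\|\le C(\|u\|+\|u\|^d).\qquad\square$$

The pair $G,F$ is *jointly strongly monotone* if, for some $\rho>0$,

$$\langle\Delta G,\Delta F\rangle\ge\rho\|\zeta-\xi\|^2\qquad\forall\,\zeta,\xi. \tag{14}$$

This implies (2) with constant $\rho/m$, and it coincides with (2) when $\mathbb A$ is simple.

For such pairs, we need certain linear combinations of the components of $G$ and $F$ to take large positive values. A nonconstant polynomial grows at least linearly in absolute value along some line, but its positive values may grow much more slowly. We recover the missing sign by continuing an arc to negative values of its parameter. This device is familiar from Kurdyka's theory of arc-symmetric sets [12].

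**Lemma 5.1.** *Let $H(\sigma,\xi)$ be polynomial in $\xi$, with coefficients which are Laurent arcs in $\sigma$. Suppose that, for each small real $\sigma\ne0$, the system $H(\sigma,\xi)=0$ has exactly one real solution $\chi(\sigma)$, and that $\chi$ is semialgebraic. Then every real polynomial $E$ satisfies*

$$|E(\chi(-\sigma))|\le2\,|E(\chi(\sigma))|\qquad\text{for all small }\sigma>0 .$$

**Proof.** By Theorem 2.2(b), there is a least $M\ge1$ such that $\chi(s^M)$ agrees with a Laurent arc $\hat\chi(s)$ for small $s>0$. The equation $H(s^M,\hat\chi(s))=0$ is an identity of Laurent series, so it also holds for small $s<0$.

If $M$ were even, uniqueness would give $\hat\chi(-s)=\hat\chi(s)$. Then $\hat\chi$ would be a Laurent arc in $s^2$, contrary to the minimality of $M$. So $M$ is odd, and uniqueness gives $\chi(-s^M)=\hat\chi(-s)$. The claim follows from the leading term of the Laurent series $E(\hat\chi(s))$, and is trivial if this series vanishes. □

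**Lemma 5.2.** *Let $G,F$ be polynomial mappings of a Euclidean space into itself which satisfy (14) and vanish at $0$. Put $E:=\langle G,F\rangle$ and $q:=\deg E$. There are $c,t_0>0$ with the following property. Whenever $t\ge t_0$, $\|a\|^2+\|b\|^2=1$ and $\langle a,b\rangle\ge0$, some point $\xi$ satisfies*

$$E(\xi)\le t^q\qquad\text{and}\qquad\langle b,G(\xi)\rangle+\langle a,F(\xi)\rangle\ge ct. \tag{15}$$

**Proof.** Note that $E(\xi)\ge\rho\|\xi\|^2$. So $q\ge2$, and the level sets of $E$ are compact. We proceed in three steps.

*Step 1: reduction to orthogonal $a,b$.* Add one real variable $s$, and consider the mappings $(G(\xi),s)$ and $(F(\xi),s)$. They satisfy the hypotheses with the same $q$, and their inner product is $E+s^2\ge E$. The vectors $(a,\gamma)$ and $(b,-\gamma)$, where $\gamma^2=\langle a,b\rangle$, are orthogonal. They give the same linear combination in (15), and their joint norm is at least one. After normalizing them, we see that it suffices to treat the case $\langle a,b\rangle=0$.

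For an orthogonal projector $\mathcal P$, let $H_{\mathcal P}:=\mathcal PG+(\mathcal I-\mathcal P)F$. Then

$$\langle\Delta H_{\mathcal P},\Delta H_{\mathcal I-\mathcal P}\rangle=\langle\Delta G,\Delta F\rangle,\qquad\langle H_{\mathcal P},H_{\mathcal I-\mathcal P}\rangle=E. \tag{16}$$

So $H_{\mathcal P}$ is injective, and it is bijective by Theorem 2.1. If $\mathcal P$ projects onto $\mathbb Rb$ and $w=a+b$, then $\|w\|=1$ and the combination in (15) equals $\langle w,H_{\mathcal P}(\xi)\rangle$. Define

$$\beta(t):=\min_{\mathcal P,\ \|w\|=1}\ \max\big\{\langle w,H_{\mathcal P}(\xi)\rangle:\ E(\xi)\le t^q\big\}.$$

This function is nonnegative and semialgebraic. We must show that $\beta(t)\ge ct$ for large $t$.

*Step 2: the estimate up to sign.* The polynomials $g=\langle w,H_{\mathcal P}\rangle$ form a compact family. None of them is zero, because $H_{\mathcal P}$ is onto, and all of them vanish at $0$. Replacing $\xi$ by $R\xi$, where $R\ge1$, multiplies each coefficient by a factor of at least $R$. By equivalence of norms on polynomials of bounded degree, $\max_{\|\xi\|\le R}|g(\xi)|\ge cR$ uniformly over the family. Since $E\le CR^q$ on this ball, there is $c_0>0$ such that

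$$\max\{|g(\xi)|:\ E(\xi)\le t^q\}\ge c_0t \tag{17}$$

for all large $t$ and all $g$ in the family.

*Step 3: change of sign.* Suppose the assertion is false. By Theorem 2.2(b), $\beta(t)=O(t^\theta)$ for some $\theta<1$. Select, semialgebraically in $t$, a pair $(\mathcal P_t,w_t)$ attaining $\beta(t)$ and a point $\xi_t$ attaining the maximum in (17) for this pair. Put $x_t:=H_{\mathcal P_t}(\xi_t)$. For large $t$ we have $\beta(t)<c_0t$, and hence

$$E(\xi_t)\le t^q,\qquad\langle w_t,x_t\rangle\le-c_0t .$$

Choose $N$ such that $\mathcal P_t$ and $x_t$ become Laurent arcs in $s$ when $t=s^{-N}$. Passing to a multiple of $N$, we may assume $1/(2N)<1-\theta$. For small $\sigma\ne0$ of either sign, put $t=\sigma^{-2N}$, and let $\chi(\sigma)$ be the unique solution of

$$H_{\mathcal P_t}(\chi)=\sigma x_t .$$

This system satisfies the hypotheses of Lemma 5.1.

Let $\sigma\in(0,1)$ be small. By (14) and (16), applied to $\xi_t$ and $\chi(\sigma)$,

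$$(1-\sigma)\big\langle x_t,\ H_{\mathcal I-\mathcal P_t}(\xi_t)-H_{\mathcal I-\mathcal P_t}(\chi(\sigma))\big\rangle\ge0 .$$

Therefore

$$E(\chi(\sigma))=\sigma\big\langle x_t,H_{\mathcal I-\mathcal P_t}(\chi(\sigma))\big\rangle\le\sigma E(\xi_t)\le\sigma t^q .$$

Lemma 5.1 gives $E(\chi(-\sigma))\le2\sigma t^q\le t^q$ for small $\sigma>0$. Since $(\mathcal P_t,w_t)$ attains $\beta(t)$, it follows that

$$\beta(t)\ge\big\langle w_t,H_{\mathcal P_t}(\chi(-\sigma))\big\rangle=-\sigma\langle w_t,x_t\rangle\ge c_0\,t^{1-1/(2N)} .$$

This contradicts $\beta(t)=O(t^\theta)$. □

**Proposition 5.2.** *Let $\mathcal K$ be any symmetric cone.*

(a) *If $G$ and $F$ are polynomial and satisfy (14), then (3) holds with $\alpha=\frac12\deg\langle G,F\rangle$.*

(b) *If $n\ge2$, then for every integer $k\ge1$ there is such a pair, of degree at most $2k-1$, with $\deg\langle G,F\rangle=2k$ and $\alpha(G,F)=k$.*

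*In particular, if $\mathbb A$ is simple and $n\ge2$, then $\lfloor(d+1)/2\rfloor\le\alpha(\mathcal K,d)\le d$.*

**Proof.** (a) The solution $\zeta^*$ exists by Proposition 3.1. After a translation of the variable, we may assume $\zeta^*=0$. Put

$$\bar G=G-G(0),\qquad \bar F=F-F(0),\qquad E=\langle\bar G,\bar F\rangle,\qquad q=\deg E,$$

and let $Z:=(\|\bar G\|^2+\|\bar F\|^2)^{1/2}$.

For large $\|\zeta\|$, apply Lemma 5.2 to $\bar G,\bar F$ with $t=E(\zeta)^{1/q}$ and $(a,b)=(\bar G(\zeta),\bar F(\zeta))/Z(\zeta)$. For the resulting point $\xi$,

$$0\le\langle\Delta\bar G,\Delta\bar F\rangle\le E(\zeta)+E(\xi)-ctZ(\zeta)\le2t^q-ctZ(\zeta).$$

Thus

$$Z(\zeta)\le C\,E(\zeta)^{1-1/q}\qquad\text{for large }\|\zeta\|. \tag{18}$$

Summing (6) over $i$ gives $E\le\sqrt2\,rZ$. Combined with (18), this yields $\rho\|\zeta\|^2\le E(\zeta)\le Cr(\zeta)^q$, which is (7) with $\alpha=q/2$.

Finally, (18) shows that $G$ and $F$ have degree at most $q-1$. Hence $\langle G,F\rangle-E$ has degree less than $q$, and $q=\deg\langle G,F\rangle$.

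(b) Choose orthonormal vectors $e_1,e_2$ with $e_1\in\mathcal K$. Write $\zeta=te_1+\zeta'$ with $\zeta'\perp e_1$, and put

$$z:=\zeta'-t^ke_2,\qquad G(\zeta):=te_1+z,\qquad F(\zeta):=(t+t^{2k-1})e_1+z .$$

Then

$$\langle\Delta G,\Delta F\rangle=(\Delta t)^2+\Delta t\,\Delta(t^{2k-1})+\|\Delta z\|^2.$$

The Cauchy–Schwarz inequality for integrals gives

$$\big(\Delta(t^k)\big)^2\le\frac{k^2}{2k-1}\,\Delta t\,\Delta(t^{2k-1}),$$

so (14) holds. The polynomial $\langle G,F\rangle=t^2+t^{2k}+\|z\|^2$ has degree $2k$, and $\zeta^*=0$.

At $\zeta=te_1+t^ke_2$ with $t\ge1$, we have $G=te_1$ and $F\in\mathcal K$. By Lemma 2.1(b), $r\le t$, while $\|\zeta\|\ge t^k$. Hence $\alpha(G,F)\ge k$, and equality follows from (a). □

## 6. Conclusions and final remarks

For polynomial mappings with the joint uniform Cartesian P-property, the solvability assumption in the error bound of [14] is unnecessary. The regularizing term is also not needed for bounded level sets, or for a global error bound with some exponent. It is needed to keep the exponent small. Without it, the worst exponent has order $d$ on a simple cone of dimension at least two and order $d^{n-1}$ on $\mathbb R^n_+$. No merit function associated with the cone and having a globally Lipschitz gradient improves these orders.

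Two questions remain open. First, when $1<m<n$, the two bounds in (4) have different orders, and we do not know whether $d^m$ is the true order. Second, our examples use a degree proportional to $m$. We do not know whether $\alpha(\mathcal K,d)$ stays bounded when $d$ is fixed and the cone varies. By Corollary 4.1(b), any such bound would have to be at least exponential in $d$.
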